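# Ruling Out Hypotheses in Trackable Weak Models: Nearly Tight Bounds for Unambiguous Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strongly connected trackable weak model, a color sequence admits at most one hypothesis joining two given nodes. We ask how large a trackable model must be to generate the sequences that admit none. For a model with $n$ nodes and two colors, we show that $2^{\Omega(n/\log^2 n)}$ nodes can be necessary. The underlying theorem concerns automata: the complement of an $n$-state unambiguous automaton can require $2^{\Omega(n/\log n)}$ states in every unambiguous, or even polynomially ambiguous, automaton. This matches the upper bound $\sqrt{n+1}\,2^{n/2}$ up to a logarithmic factor in the exponent, whereas the published lower bounds are quasi-polynomial. We prove the same lower bound for the unambiguous union of two unambiguous automata, and for separating two disjoint regular languages.

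## 1. Introduction

An observer records the colors emitted by an agent moving on a known graph, and wants to know whether the agent could have gone from one given node to another. When the graph is strongly connected and trackable, a positive answer has a unique explanation. Chilenski, Cybenko, Dekine, Kumar and Raz [1] use this property, which goes back to [2], to bound the number of hypotheses a tracker must keep. Monitoring applications also need negative answers. Are the sequences with no explanation generated by another trackable model of moderate size?

This is the complementation problem for unambiguous finite automata (UFAs). A polynomial bound was once conjectured [4]. Raskin [5] refuted the conjecture, and Göös, Kiefer and Yuan [6] raised the lower bound to $n^{\tilde\Omega(\log n)}$. They also proved quasi-polynomial bounds for union and separation. Related superpolynomial bounds for circuits appear in [7], [8]. The best upper bound is $\sqrt{n+1}\,2^{n/2}$, due to Indzhev and Kiefer [10], improving on [9]. Closing this gap is singled out in [6] as one of the main problems of the area. The two-party communication method used there cannot close it, because of Yannakakis's protocol [11].

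We close the gap up to a logarithmic factor in the exponent. Complementing a UFA by a UFA can cost $2^{\Omega(n/\log n)}$ states, and so can taking the union of two UFAs. The complementation bound holds against all trackable automata. Unlike the bounds in [5], [6], it does not cover automata of exponential ambiguity.

The proof nests many copies of a constant-size contest. Each level forces an automaton with few runs to remember one more piece of information at a moment when it is already remembering those of the lower levels. Several tools are familiar:

- Nonnegative combinations of subcubes and their dual certificates are used in [12] and [6]. Our last proof adapts the tensor argument of [6].
- The commutator argument in $A_5$ is in the spirit of Barrington [13].
- The rounding of intervals in Section 4 resembles that of ancestry labeling schemes [14].

Section 2 gives background. Section 3 defines the contests, and Section 4 realizes them in a small automaton. Section 5 bounds what any small automaton can remember. Section 6 proves the complementation and separation bounds, Section 7 treats union, and Section 8 summarizes.

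## 2. Background: Weak Models and Automata

A *weak model* is a finite directed graph with colored nodes. A *hypothesis* for a color sequence is a walk that emits it. The model is *trackable* if the number of hypotheses grows polynomially with the length. Equivalently, no node starts two different closed walks with the same colors [1], [2].

It is convenient to color edges instead. An *automaton* has finitely many states, some initial and some final, and a set of transitions for each letter. We use three properties.

- It is a *UFA* if each word has at most one accepting run.
- It has the *unique path property* if each word has at most one run between any two states.
- It is *trackable* if no state has two different closed runs on the same word.

Once useless states are removed, trackability is the same as polynomial ambiguity [3], and every UFA is trackable. Logarithms are in base 2.

**Lemma 1.** *A trackable automaton with $s$ states has at most $(s^2(\ell+1))^s$ runs on a word of length $\ell$.*

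*Proof.* Inside a strongly connected component, a word has at most one run between two given states, since two such runs could be extended to closed runs. A run splits into at most $s$ maximal stretches lying in single components. It is determined by the first state, last state and starting time of each stretch. ∎

## 3. Nested Contests

Let $\Gamma=A_5$. We use only that $|\Gamma|=60$ and that $\Gamma$ is generated by its commutators.

A *contest* consists of a finite sequence of *slots*, finitely many $\Gamma$-valued variables in each slot, and a map that gives each assignment of the variables (each *input*) an *outcome* in $\{0,1,\bot\}$. The *void contest* has one slot, no variables, and outcome $\bot$.

We build larger contests with *rounds*. A round has finitely many *players*. Each player has a *side* in $\{0,1\}$, carries a set of $\Gamma$-valued *registers*, and has a *test* on their values. A *token* is a player together with values for the registers it carries.

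The round also has a list of *calls* $t=1,\dots,T$. Call $t$ is an ordered pair $(c_t^0,c_t^1)$ of tokens of different players, its *callers*. If their sides differ, the call is *mixed*, and we order the pair so that $c_t^b$ has side $b$. Otherwise the call is *one-sided*. A register is *active* at call $t$ if neither caller carries it.

Applying a round $R$ to a contest $K$ gives the following contest $R[K]$. Place $T$ copies of $K$ in sequence. To every slot of copy $t$, add one new variable for each register active at $t$. Each register starts at $1$ and is multiplied on the right by its variables, in slot order. The two players in call $t$ therefore have well-defined current tokens throughout that call. A player *survives* if:

1. whenever its current token at call $t$ is $c_t^b$, copy $t$ has outcome $b$; and
2. the final register values pass its test.

The outcome of $R[K]$ is the side of the survivor, or $\bot$ if nobody survives. We use two rounds.

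**The plain round $\mathsf P$** has eight players on each side, no registers, and trivial tests. It has one call for each of the $120$ pairs of players.

**The register round $\mathsf R$** has registers $r_0,\dots,r_m$, where $m=10^{23}$. Side $b$ has the following players.

- For $1\le i\le m$, the player $p_{i,b}$ carries $r_i$ and tests that $r_i\ne1$.
- The player $z_b$ carries all registers. It tests that $r_1=\dots=r_m=1$, and that $r_0=1$ if $b=0$, or $r_0\ne1$ if $b=1$.

Every two $p$-players have a *match*, made of $60^2$ consecutive calls, one for each pair of their tokens. Thus $T<7200m^2$. The players $z_b$ take part in no call.

In both rounds at most one player survives, since any two players either meet in a call with their current tokens or have incompatible tests.

A *cell* is a set of inputs obtained by fixing some of the variables. Its *width* is the largest number of variables fixed in a single slot. A cell is *decisive* if, for some $b\in\{0,1\}$, it contains no input with outcome $b$.

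A contest is *$(M,\varepsilon)$-hard* if there are a probability measure $\mu$ on the inputs with outcome $\bot$, and a nonnegative measure $\lambda$ on all inputs of total mass at most $\varepsilon$, such that

$$\mu(C)\le\lambda(C)\qquad\text{for every decisive cell }C\text{ of width less than }M.$$

The void contest is $(0,0)$-hard.

**Lemma 2.** *If $K$ is $(M,\varepsilon)$-hard, then*

*(a) $\mathsf P[K]$ is $(M,\,10^7\varepsilon^4)$-hard;*

*(b) $\mathsf R[K]$ is $(M+1,\ 62/m+7200m^2\varepsilon)$-hard.*

*Proof.* Let $\mu,\lambda$ be the measures for $K$.

(a) Put $\mu'=\mu^{\otimes120}$. Let $\lambda'$ be the sum of the $\binom{120}{4}<10^7$ measures obtained by replacing four factors of $\mu'$ by $\lambda$.

Let $C=\prod_tC_t$ have width less than $M$ and avoid outcome $b$. Every player of side $b$ takes part in a call $t$ with $C_t$ decisive, for otherwise some input in $C$ would let it survive. There are eight such players, so at least four of the $C_t$ are decisive. Hence $\mu'(C)\le\lambda'(C)$.

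(b) Let $u$ be the uniform measure on the new variables. For $1\le k\le m$, let $\nu_k$ be $u$ conditioned on the event that $r_k$ is the only one of $r_1,\dots,r_m$ whose final value differs from $1$. Put

$$\nu=\frac1m\sum_k\nu_k,\qquad \mu'=\nu\otimes\mu^{\otimes T},$$

$$\lambda'=\frac{62}{m}\,u\otimes\mu^{\otimes T}+\sum_{t=1}^T\nu\otimes\mu^{\otimes(t-1)}\otimes\lambda\otimes\mu^{\otimes(T-t)}.$$

Nobody survives on the support of $\mu'$, and $\lambda'$ has the required mass.

Let $C=C_0\times C_1\times\dots\times C_T$ have width at most $M$ and avoid outcome $b$, where $C_0$ concerns the new variables. We may assume $\mu'(C)>0$.

*Case 1: all of $C_1,\dots,C_T$ have width less than $M$.* Since $\nu(C_0)>0$, some assignment in $C_0$ lets some $p_{k,b}$ pass its test. If none of $C_1,\dots,C_T$ were decisive, we could complete this assignment inside $C$ so that $p_{k,b}$ survives. So some $C_t$ is decisive, and term $t$ of the sum in $\lambda'$ gives $\lambda'(C)\ge\mu'(C)$.

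*Case 2: some $C_t$ with $t\ge1$ has width $M$.* Then in some slot of copy $t$ no new variable is fixed. Every register active at $t$ therefore has a free variable, and its final value is uniform under $u$ conditioned on $C_0$. Only the registers $r_i,r_j$ of the two callers are inactive at $t$, where possibly $i=j$.

The set $C_0$ is a product over the registers, and $z_b$ fails its test throughout $C_0$. So one of the two inactive registers, say $r_i$, has final value different from $1$ throughout $C_0$. It follows that $\nu_k(C_0)=0$ for $k\ne i$.

In $\nu_i(C_0)$, the conditioning leaves the factors of the active registers unchanged. It multiplies the factor of $r_i$ by at most $60/59$ and, if $j\ne i$, that of $r_j$ by at most $60$. Thus $\nu(C_0)\le(62/m)\,u(C_0)$, and the first term of $\lambda'$ gives $\lambda'(C)\ge\mu'(C)$. ∎

Starting from the void contest, apply $\mathsf R$ followed by $\mathsf P$ a total of $d$ times, and then apply $\mathsf P$ another $d$ times. Call the result $K_d$. Call an input of $K_d$ *difficult* if it lies in the support of the measure $\mu$ constructed above. Difficult inputs have outcome $\bot$.

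**Theorem 3.** *Let $h$ be a nonnegative linear combination of indicators of cells of $K_d$ of width less than $d$. If $h=0$ on the inputs with outcome $0$, and $h\ge1$ on the difficult inputs, then $\max h\ge2^{4^d}$.*

*Proof.* By Lemma 2, applying $\mathsf R$ to an $(M,m^{-3})$-hard contest gives an $(M+1,10^4/m)$-hard contest. Applying $\mathsf P$ then gives an $(M+1,m^{-3})$-hard contest, because $10^{23}m^{-4}=m^{-3}$.

Each further application of $\mathsf P$ replaces $10^3\varepsilon$ by at most its fourth power. Hence $K_d$ is $(d,2^{-4^d})$-hard. Every cell with a positive coefficient in $h$ is decisive, so

$$1\le\int h\,d\mu\le\int h\,d\lambda\le2^{-4^d}\max h.\qquad∎$$

Thus narrow certificates can cover the difficult inputs only by overlapping enormously somewhere. A trackable automaton has too few runs to do this.

## 4. An Automaton with Unique Paths

We now realize $K_d$ with $O(d\log d)$ states. The obstacle is that a token deep in the recursion cannot store its return addresses, while uniqueness of paths must hold for all words, including those that announce false returns.

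A *template* for a contest is a word with one hole for each slot. A hole whose slot has $r$ variables comes with a subalphabet and a surjective morphism from words over that subalphabet to $\Gamma^r$. A *filling* puts such a word in each hole. Through the morphisms, it determines an input.

**Theorem 4.** *There are a template for $K_d$ and an automaton $A_d$ with $O(d\log d)$ states, $O(d^2)$ letters, one initial state, one final state and the unique path property, such that $A_d$ accepts a filling exactly when its input has outcome $0$. The template has $2^{O(d)}$ letters and holes.*

*Proof.* **States.** The *local nodes* are $\mathrm{in}_b$ and $\mathrm{out}_b$, both of side $b$, for $b=0,1$, together with a copy of each token of each round for every *stage* $t=1,\dots,T+1$. A stage is understood to specify its round. The number of local nodes is constant.

The nodes $\mathrm{in}_0$ and $\mathrm{in}_1$ are *rivals*. Two tokens of the same stage $t$ are rivals if they belong to different players, agree on all registers that both carry, and are not the two callers of a call earlier than $t$. There are no other rivals.

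A pair of integers $0\le q<Q\le9d$ is *admissible* if $Q-q<2^{e+1}$ for some power $2^e$ dividing $Q$. Given $q$ and $e$, there are at most two such $Q$.

A state is a triple $x=(q,\theta,v)$. Here $q\in\{0,\dots,9d\}$ is its *position* and $v$ is a local node. The *tag* $\theta$ is either $\infty$ or a pair $(Q,\beta)$, with $(q,Q)$ admissible and $\beta\in\{0,1\}$. We call $Q$ the *horizon*. There are $O(d\log d)$ states. The initial state is $(0,\infty,\mathrm{in}_0)$, and the final state is $(0,\infty,\mathrm{out}_0)$.

A state is *above* $q$ if its position is smaller than $q$. Put

$$\operatorname{port}_x(q',b)=\begin{cases}\beta&\text{if }x\text{ has tag }(Q,\beta)\text{ and }q'>Q,\\ b&\text{otherwise.}\end{cases}$$

This expresses which of the two callers a waiting token $x$ takes a deeper token, of position $q'$ and side $b$, to represent.

Define a symmetric, irreflexive relation $\sim$ on states. For $x=(q,\theta,v)$ and $y=(q',\theta',v')$:

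- if $q=q'$, then $x\sim y$ when $v$ and $v'$ are rivals;
- if $q<q'$, then $x\sim y$ when $v$ is a token of a stage $t\le T$ and is, at that stage, a rival of $c_t^b$, where $b=\operatorname{port}_x(q',\operatorname{side}(v'))$.

**Letters.** A letter *keeps* a state if it has a loop there. Only the listed transitions exist, and those involving nonexistent states are omitted.

1. The *step letters at $q$* keep all states above $q$, and act as follows on the states $(q,\infty,\cdot)$.
   - For each round, *enter* sends $\mathrm{in}_b$ to every stage-1 token of side $b$ whose values are all $1$.
   - For each round, *exit* sends each stage-$(T+1)$ token of side $b$ that passes its test to $\mathrm{out}_b$.
   - For each $b$, *pass$_b$* sends $\mathrm{in}_b$ to $\mathrm{out}_b$.
   - The letter *void* has no transition at position $q$.
2. *Twist$(q,t,i,\gamma)$* is defined when $r_i$ is active at call $t$ of $\mathsf R$. It acts on the stage-$t$ tokens at position $q$, with any tag, multiplying $r_i$ on the right by $\gamma$ and fixing the tokens that do not carry $r_i$. It keeps all states at other positions.
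3. *Call$(q,t)$* sends the stage-$t$ state $(q,\infty,c_t^b)$ to $(q+1,\infty,\mathrm{in}_b)$, for $b=0,1$. It keeps the other stage-$t$ states $(q,\infty,\cdot)$.
4. *Return$(q,t)$* sends $(q+1,\infty,\mathrm{out}_b)$ to the stage-$(t+1)$ state $(q,\infty,c_t^b)$, for $b=0,1$. It advances the stage-$t$ states $(q,\infty,\cdot)$ other than the callers to stage $t+1$.
5. *Move$(q,q')$* sends $(q,\infty,v)$ to $(q',\infty,v)$, provided that $(q,q')$ or $(q',q)$ is admissible. It keeps each $x$ above both positions for which $\operatorname{port}_x(q,\cdot)=\operatorname{port}_x(q',\cdot)$.
6. *Tag$(q,Q,\beta)$* exchanges $(q,\infty,v)$ with $(q,(Q,\beta),v)$, for every $v$. It keeps all other states of position at most $Q$.
7. The letter $\#$ has one transition, from the final state to the initial state.

In addition, *call$(q,t)$* and *return$(q,t)$* keep each $x$ above $q$ for which

$$\operatorname{port}_x(q,\operatorname{side}(c_t^b))=\operatorname{port}_x(q+1,b)\qquad(b=0,1).\tag{1}$$

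Each letter is specified by one of constantly many kinds and at most two integers in $[0,9d]$.

**Unique paths.** Call a letter *safe* if, for any two different transitions $x\to x'$ and $y\to y'$ with $x=y$ or $x\sim y$, we have $x'\sim y'$. If all letters are safe, then two runs that have separated remain related by $\sim$ and never meet again.

A pair of kept states causes no difficulty. Neither does a kept state paired with a deeper state that changes. The deeper state matters only through its port, and this is preserved, either because its position and side are unchanged or by the conditions on kept states. We check the remaining pairs.

- *Enter* produces pairwise rivals. *Pass*, *void* and $\#$ have no remaining pairs.
- For *exit*, no two rivals of stage $T+1$ both pass their tests.
- *Twist* permutes the stage-$t$ tokens and fixes both callers. It also preserves rivalry. Indeed, it preserves agreement of registers and fixes all tokens of the two players in the current match, while every other match is either complete or not yet begun. So it preserves $\sim$ within position $q$ and towards deeper states.
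- *Call* sends the two callers to rivals. A waiting rival of $c_t^b$ has tag $\infty$, so it is related to $(q+1,\infty,\mathrm{in}_b)$.
- For *return*, the nodes $\mathrm{out}_0,\mathrm{out}_1$ are not rivals. A waiting token related to $(q+1,\infty,\mathrm{out}_b)$ is a rival of $c_t^b$. Passing to stage $t+1$ removes only the rivalry between the two callers.
- *Move* preserves rivalry.
- *Tag* changes no port at a position up to $Q$, and has no transitions beyond $Q$.

Thus every letter is safe.

**The template.** We recursively define a template for each occurrence of a subcontest, starting at a position $q$. Each enclosing round waits at some position, with some tag and stage. We maintain an integer $q_0\le q$ with the following properties.

- The enclosing rounds at positions at least $q_0$ occupy exactly $q_0,\dots,q-1$ and have tag $\infty$.
- All other enclosing rounds have horizons at most $q_0$, and $q_0$ is at most three times their number.
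- If there is an enclosing round, then $q_0<q$.

Initially $q=q_0=0$. There are $3d$ nested rounds, so these properties keep all positions at most $9d$.

The template of the void contest is a hole followed by *void* at $q$. The subalphabet of the hole consists of the twists for the enclosing register rounds, at their current positions and stages. The morphism sends each twist to $\gamma$ in the coordinate of the corresponding register.

The template of $R[K]$ consists of *enter*, then one piece for each call $t$, then *exit*. If the call is mixed, or there is no enclosing round, the piece is

$$\textit{call}(q,t),\quad\text{the template of }K\text{ at }q+1,\quad\textit{return}(q,t).$$

Otherwise both callers have the same side $\beta$. Put $k=q-q_0\ge1$. Let $2^e$ be the least power of two that is at least $k$, and let $Q$ be the least multiple of $2^e$ that is at least $q$. Then

$$Q-q_0<k+2^e\le\min(2^{e+1},3k).$$

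In particular, $(p,Q)$ is admissible for all $q_0\le p<Q$. The piece consists of:

1. *move$(q,Q)$*, omitted if $Q=q$;
2. *tag$(p,Q,\beta)$* for each $q_0\le p<q$;
3. *call$(Q,t)$*, the template of $K$ at $Q+1$, and *return$(Q,t)$*;
4. the same tag letters again, then *move$(Q,q)$* if $Q\ne q$.

Inside item 3 the three properties hold with $Q$ in place of $q_0$. The full template has $2^{O(d)}$ letters and holes.

No waiting token of an enclosing round is lost in any piece. Moves and condition (1) keep it if its horizon is smaller than $q$. A token with tag $\infty$ is kept by moves and satisfies (1) in a mixed call. A token just tagged $(Q,\beta)$ satisfies (1) in the one-sided call at $Q$, where both sides of (1) equal $\beta$. Tag letters are used only when no token lies beyond $Q$.

Induction on the depth now gives two facts about any filling of a subcontest's template at $q$:

- Each waiting token ends with the same position, tag and stage, and with its active registers multiplied by the variables of the slots just read.
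- The state $(q,\infty,\mathrm{in}_b)$ has a run exactly when the outcome is $b$, and that run ends in $(q,\infty,\mathrm{out}_b)$.

For the inductive step, *enter* chooses a player of side $b$. When its token is not a caller, the token waits and its registers are updated. When its token is $c_t^{b'}$, its registers are inactive, and it returns exactly when copy $t$ has outcome $b'$. Finally, *exit* applies the test. This is the definition of survival. ∎

## 5. Memory of Small Automata

We next show that, on suitable fillings, an automaton with $s$ states behaves like a combination of cells of width $2\log s$.

**Lemma 5.** *A subgroup $B\le\Gamma^r$ of index at most $s$ contains all but at most $2\log s$ of the $r$ direct factors.*

*Proof.* Let $B_{\ge i}$ and $B_{\le i}$ consist of the elements of $B$ supported on coordinates at least $i$ and at most $i$, respectively. Write $\mathrm{pr}_i$ for projection to coordinate $i$. Then

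$$[\Gamma^r:B]=\prod_i[\Gamma:\mathrm{pr}_i(B_{\ge i})]=\prod_i[\Gamma:\mathrm{pr}_i(B_{\le i})].$$

So both projections equal $\Gamma$ for all but at most $2\log s$ values of $i$. For such an $i$, the commutators of elements of $B_{\ge i}$ with elements of $B_{\le i}$ are supported on coordinate $i$, and they generate that factor. ∎

**Theorem 6.** *Fix a template and an automaton with $s$ states. There are a nonnegative combination $h$ of indicators of cells of width at most $2\log s$ and, for each input $x$, a random filling $w_x$ with input $x$, such that*

$$\Pr[w_x\text{ is accepted}]\le h(x)\le\mathbb E[\text{number of accepting runs on }w_x].$$

*A hole with $r$ variables is always filled by a word of length at most $2^{s^2+1}60^r$.*

*Proof.* First consider one hole. Send each word over its subalphabet to the pair consisting of its transition relation and its image in $\Gamma^r$. These pairs form a monoid $\mathcal M$ of size at most $2^{s^2}60^r$. Choose for each $k\in\mathcal M$ a word $\omega_k$ representing it, of length less than $|\mathcal M|$. We use $k$ also for its transition relation, and write $ck$ for the set of states reached from a state $c$.

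Every finite monoid has an idempotent $e$ such that $G=e\mathcal Me$ is a group with identity $e$. Any idempotent of the minimal ideal has this property [15]. The projection $\pi:G\to\Gamma^r$ is onto, because $\pi(e)=1$. To give the slot the value $y\in\Gamma^r$, choose $k$ uniformly in $\pi^{-1}(y)$ and insert $\omega_e\omega_k$. Doing this independently in all holes defines $w_x$.

Call a state $c$ *recurrent* for this hole if $c\in ce$. We need two facts.

First, if $k\in G$ and $b\in ak$, then some recurrent $c$ satisfies $c\in ae$ and $b\in ck$. To see this, write $k=e^{s+1}k$ and take a state repeated along the corresponding path.

Second, if $c$ is recurrent, then there are at most $s$ different sets $ck$ with $k\in G$. Indeed, $c\in ckk^{-1}$ gives a state $c'\in ck$ with $c\in c'k^{-1}$. Then $c'e\subseteq ck\subseteq c'k^{-1}k=c'e$, so $ck=c'e$.

By the second fact, the stabilizer $B$ of the set $ce$ has index at most $s$ in $G$. For a recurrent $c$ and any state $b$, the function

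$$\phi_{c,b}(y)=\Pr[\,b\in ck\mid\pi(k)=y\,]$$

is invariant under left multiplication by $\pi(B)$, a subgroup of index at most $s$. By Lemma 5, it depends on at most $2\log s$ coordinates of $y$.

Now consider the whole template. A *skeleton* specifies, for each hole $j$, a recurrent state $c_j$ just after its $\omega_e$ and a state $b_j$ at the end of the hole. We require that the fixed parts of the word, including the words $\omega_e$, have runs from an initial state to $c_1$, from each $b_j$ to $c_{j+1}$, and from the last $b_j$ to a final state. The skeleton is *valid* if $b_j\in c_jk_j$ for all $j$, where $k_j$ is the element chosen in hole $j$.

By the first fact, an accepted filling has a valid skeleton. Different valid skeletons extend to different accepting runs. So the expected number of valid skeletons,

$$h(x)=\sum_{\text{skeletons}}\ \prod_j\phi_{c_j,b_j}(x_j),$$

satisfies both inequalities. Each product is nonnegative and depends on at most $2\log s$ variables in each slot. It is therefore a nonnegative combination of cells of that width. ∎

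## 6. Minimum Size of the Complement

We can now prove the main result.

**Theorem 7.** *For all large $d$, a trackable automaton that accepts every filling with a difficult input, and rejects every filling with outcome $0$, has at least $2^{d/2}$ states.*

*Consequently, for all large $n$ there is a UFA with at most $n$ states and $O(n^2)$ letters whose complement requires $2^{\Omega(n/\log n)}$ states in every unambiguous or polynomially ambiguous automaton.*

*Proof.* Suppose the automaton has $s<2^{d/2}$ states. The function $h$ of Theorem 6 uses cells of width less than $d$. It vanishes on the inputs with outcome $0$ and is at least $1$ on the difficult inputs. Theorem 3 gives $\max h\ge2^{4^d}$.

Each slot has $O(d)$ variables, so the fillings in Theorem 6 have length $2^{s^2+O(d)}$. By Lemma 1,

$$\log\max h\le s\,\bigl(2\log s+s^2+O(d)\bigr)=O(2^{3d/2}).$$

This is less than $4^d$ for large $d$, a contradiction. For the second statement, take the largest $d$ for which $A_d$ has at most $n$ states. ∎

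Two colors suffice, at the cost of another logarithm.

**Corollary 8.** *For all large $n$ there is a strongly connected trackable weak model with two colors, at most $n$ nodes, and two nodes $v,v'$ with the following property. Suppose that the walks between two node sets of a trackable model $H$ emit exactly the color sequences that have no hypothesis from $v$ to $v'$. Then $H$ has $2^{\Omega(n/\log^2n)}$ nodes.*

*Proof.* Encode each letter of $A_d$ by its kind, its integer parameters in binary, and a final $0$, using one fixed length $O(\log d)$.

Only $O(d\log d)$ ordered pairs $(x,y)$ of states are joined by a transition. Moves and tag changes contribute a constant number for each admissible pair, and all other transitions contribute a constant number for each state.

Fix such a pair. Whether a letter has the transition $x\to y$ depends only on its kind and on how its parameters compare with the positions and horizons of $x$ and $y$. A layered deterministic automaton of constant width and length $O(\log d)$ therefore recognizes the codes of these letters. Let its nodes remember the last bit read, and use that bit as their color. Insert this graph between $x$ and $y$, and give the original states color $0$.

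The resulting weak model has $O(d\log^2d)$ nodes. Its walks between original states correspond bijectively to runs of $A_d$, with a run on $w$ emitting $0\,\mathrm{code}(w)$. Let $v,v'$ be the initial and final states, and retain only the nodes on walks from $v$ to $v'$. Such walks exist, since outcomes $0$ and $1$ are both attainable after every round. The letter $\#$ makes the model strongly connected. Two different closed walks at a node with the same colors would extend to two runs violating Theorem 4, so the model is trackable.

Given $H$, form an automaton on its nodes. It has a transition on a letter whenever some walk emits that letter's code after its first node. The initial states are the designated starting nodes of color $0$, and the final states are the designated ending nodes. This automaton is trackable and recognizes the complement of the language of $A_d$. By Theorem 7, $H$ has at least $2^{d/2}$ nodes. ∎

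An untrackable automaton can handle the difficult inputs with few states. This gives a separation bound, and it shows why our argument needs trackability.

**Corollary 9.** *There are two automata with at most $n$ states and disjoint languages $L,L'$ such that every trackable automaton accepting all of $L'$ and none of $L$ has $2^{\Omega(n/\log n)}$ states. The automaton for $L$ is a UFA.*

*Proof.* Let $L$ be the language of $A_d$. Form $A_d'$ by adding to each letter *void* both transitions $\mathrm{in}_b\to\mathrm{out}_b$ at its position. Give it initial state $(0,\infty,\mathrm{in}_1)$ and final state $(0,\infty,\mathrm{out}_1)$, and let $L'$ be its language.

Suppose a word lies in $L\cap L'$. Wherever its accepting run in $A_d'$ uses an added transition, replace that letter by the corresponding *pass$_b$*. Both accepting runs become runs of $A_d$ on the new word. They start in states related by $\sim$ and end in unrelated states, contradicting safety. So $L\cap L'=\emptyset$.

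On a difficult input, the induction in Theorem 4 gives runs of $A_d'$ from $\mathrm{in}_b$ to $\mathrm{out}_b$ for both $b$, in every subcontest. In a plain round, follow any player of side $b$. In a register round, follow $p_{k,b}$, where $r_k$ with $k\ge1$ ends different from $1$. Thus $L'$ contains all fillings with difficult inputs, and Theorem 7 applies. ∎

## 7. Two Hypotheses Versus One

The union of two UFAs is recognized by an automaton with at most two accepting runs per word. Removing the second run can cost nearly as much as determinization.

**Theorem 10.** *For all large $n$ there are two UFAs with at most $n$ states whose union requires $2^{\Omega(n/\log n)}$ states in every UFA. Over a binary alphabet, the bound is $2^{\Omega(n/\log^2n)}$.*

*Proof.* Let $f$ be the indicator of outcome $0$ in $K_d$. By Theorem 3, $1-f$ is not a nonnegative combination of cells of width less than $d$. Farkas's lemma gives a linear functional $E$ that is nonnegative on all such cells and satisfies $E(1-f)<0$. After adding a small multiple of the uniform average and rescaling, we may assume $E(1)=1$. Then $a=E(f)>1$. Choose $r$ with $a^r>2$.

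Let $L\subseteq\Sigma^*$ be the language of $A_d$, and let $\diamond$ be a new letter. Both $L\diamond\Sigma^*$ and $\Sigma^*\diamond L$ have UFAs with one more state than $A_d$.

Form a template from $2r$ copies of the template for $K_d$, separated by $\diamond$ in the middle and by $\#$ elsewhere. A filling with inputs $x_1,\dots,x_{2r}$ lies in the union exactly when $F_1+F_2-F_1F_2=1$, where

$$F_1=\prod_{i\le r}f(x_i),\qquad F_2=\prod_{i>r}f(x_i).$$

Suppose a UFA with fewer than $2^{d/2}$ states recognizes the union. For a UFA, the two bounds in Theorem 6 coincide. So $F_1+F_2-F_1F_2$ is a nonnegative combination of cells of width less than $d$. Each of these is a product of $2r$ such cells of $K_d$, and hence $E^{\otimes2r}$ is nonnegative on it. But

$$E^{\otimes2r}(F_1+F_2-F_1F_2)=2a^r-a^{2r}<0,$$

a contradiction.

For a binary alphabet, encode both UFAs as in Corollary 8. A UFA for the encoded union, reading whole codewords, gives a UFA with the same states for the original union. ∎

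## 8. Summary

Trackability and strong connectivity make explanations unique, but they do not give a small trackable description of the sequences that have no explanation. In automata terms, the worst-case number of states needed to complement an $n$-state UFA by a UFA lies between

$$2^{\Omega(n/\log n)}\quad\text{and}\quad\sqrt{n+1}\,2^{n/2}.$$

The same lower bound holds for polynomially ambiguous complements, for unambiguous unions, and for separation. Its constant is extremely small, and we have not tried to improve it. We leave open whether the logarithmic factors can be removed, and whether a comparable bound holds when the complement may have exponential ambiguity.

## References

[1] M. Chilenski, G. Cybenko, I. Dekine, P. Kumar, and G. Raz, "Analytic properties of trackable weak models," arXiv:2001.07608, 2020.

[2] V. Crespi, G. Cybenko, and G. Jiang, "The theory of trackability with applications to sensor networks," *ACM Transactions on Sensor Networks*, vol. 4, no. 3, 2008.

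[3] A. Weber and H. Seidl, "On the degree of ambiguity of finite automata," *Theoretical Computer Science*, vol. 88, 1991.

[4] T. Colcombet, "Unambiguity in automata theory," in *DCFS*, 2015.

[5] M. Raskin, "A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton," in *ICALP*, 2018.

[6] M. Göös, S. Kiefer, and W. Yuan, "Lower bounds for unambiguous automata via communication complexity," in *ICALP*, 2022; arXiv:2109.09155.

[7] H. Vinall-Smeeth, "Structured d-DNNF is not closed under negation," in *IJCAI*, 2024.

[8] "d-DNNF is not polynomially closed under negation," arXiv:2612.32138, 2026.

[9] J. Jirásek Jr., G. Jirásková, and J. Šebej, "Operations on unambiguous finite automata," *International Journal of Foundations of Computer Science*, vol. 29, no. 5, 2018.

[10] E. Indzhev and S. Kiefer, "On complementing unambiguous automata and graphs with many cliques and cocliques," arXiv:2105.07470, 2021.

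[11] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, vol. 43, 1991.

[12] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM Journal on Computing*, vol. 45, 2016.

[13] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *Journal of Computer and System Sciences*, vol. 38, 1989.

[14] S. Dahlgaard, M. B. T. Knudsen, and N. Rotbart, "A simple and optimal ancestry labeling scheme for trees," in *ICALP*, 2015.

[15] J. M. Howie, *Fundamentals of Semigroup Theory*. Oxford University Press, 1995, ch. 3.
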